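\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}

\newtheorem{assum}{Assumption}
\newtheorem{defi}[assum]{Definition}
\newtheorem{problem}[assum]{Problem}
\newtheorem{remark}[assum]{Remark}
\newtheorem{theorem}[assum]{Theorem}
\newtheorem{coro}[assum]{Corollary}
\newtheorem{lemma}[assum]{Lemma}

\title{A superpolynomial gap between sensitivity-based reachability and interval propagation\\ with bounded fan-in}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the sensitivity matrices of a system are sign-stable, a few simulations give the tight interval over-approximation of its reachable set. This paper shows that interval propagation cannot always do the same at polynomial cost. We construct sparse bilinear systems of dimension $n$ for which two simulations are exact on every box of parameters. We then consider any sound program that is fixed before the box is known and consists of inclusion-monotone operations with a bounded number of arguments. On most boxes of an explicit family, it overestimates the reachable set by a prescribed factor, unless it uses $\exp(\Omega(n^{1/12}))$ operations or the box is split into that many pieces. Coordinates, auxiliary variables and the splitting rule are arbitrary, and no complexity assumption is used. The bound extends to the largest of the size, range and stiffness of continuous-time embeddings built from such operations, when they are sums of analytic terms, or Lipschitz and rounded outward by an exponentially small amount. The proofs adapt methods from monotone circuit complexity.
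\end{abstract}

\begin{IEEEkeywords}
Computational complexity, Numerical algorithms, Uncertain systems.
\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec intro}
\IEEEPARstart{I}{nterval} reachability analysis encloses the successors of an uncertain system in a box. It is used when one method has to be run on a very large number of boxes, as in abstraction-based synthesis~\cite{coogan}. Most interval methods propagate lower and upper bounds through the equations of the system, by interval arithmetic~\cite{moore} or by integrating a mixed-monotone embedding system. The result is often conservative. The usual remedies are better decomposition functions~\cite{tight}, changes of coordinates~\cite{transform}, redundant state variables~\cite{shen} and adaptive partitions of the uncertainty~\cite{partition}.

A different approach was developed by Meyer, Coogan and Arcak~\cite{meyer}, extending~\cite{xue}. If the sensitivity of the successor to the initial state and parameters is sign-stable, then simulations from a few vertices give the tight interval, and no bound is propagated. In the best case two simulations suffice, a situation that~\cite[Remark~4]{meyer} associates with continuous-time monotonicity. This raises the question of whether the sensitivity approach is really more powerful, or whether its results can always be recovered by propagating bounds through a well-chosen reformulation of the system.

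Earlier limitations of interval methods do not settle this question. Range computation is NP-hard~\cite{kreinovich}, and so is the construction of neural networks with accurate interval bounds~\cite{wang}. These results are conditional, and they concern functions whose range is hard to compute by any method. The recent works~\cite{xie} and~\cite{liu} study, respectively, the exactness of box propagation for a given linear recurrence and the sample complexity of sampling-based reachability. Here the range is easy to compute, and all reformulations have to be excluded at once.

The closest results belong to circuit complexity. Some monotone functions are easy to compute but need very large monotone circuits~\cite{tardos}, even when the gates are arbitrary nondecreasing real functions~\cite{pudlak,haken,ggks}. Such separations were applied to monotone neural networks in~\cite{mikulincer}. We build on the exponential separation between monotone span programs and monotone circuits in~\cite{gkrs}.

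This paper makes three contributions.
1) Section~\ref{sec system} constructs sparse bilinear systems whose sampled dynamics are strictly monotone, so that two successors give the tight interval.
2) Section~\ref{sec programs} proves that, on these systems, every fixed program of inclusion-monotone operations with bounded fan-in needs $\exp(\Omega(n^{1/12}))$ operations or partition cells to come within a prescribed factor of this interval. Without partitions, the combinatorial bound is essentially an instance of~\cite{ggks,gkrs}. We give a complete proof, along the lines of~\cite{ggks,lovett}, that also allows partitions chosen with full knowledge of the box.
3) Section~\ref{sec embeddings} extends the bound to continuous-time embeddings built from such operations, in an analytic case and in a Lipschitz case with outward rounding. The Euler method is inadequate in the analytic case, since its error can be amplified exponentially in the stiffness. We use instead an order-preserving integrator whose cost is polynomial in the stiffness.
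Section~\ref{sec examples} applies the bound to a Kalman filter and shows that the restrictions on fan-in and rounding cannot be dropped.

To our knowledge, these are the first unconditional superpolynomial lower bounds for interval reachability that allow arbitrary auxiliary variables and partitions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation}
\label{sec problem}
Inequalities between vectors or matrices are entrywise, $\succeq$ is the semidefinite order, $e_i$ is a standard basis vector and $\one$ is the vector of ones. Let $\cP$ be the set of boxes $P=[\underline p,\overline p]\subseteq[0,1]^q$. For a system
\begin{equation}
\label{eq system}
\dot x=f(x,p),\qquad x\in\R^n,\quad p\in[0,1]^q,
\end{equation}
with constant parameter $p$, let $\Phi(T;x_0,p)$ be the successor of $x_0$ at time $T$. Its sensitivity matrices are $s^x=\partial\Phi/\partial x_0$ and $s^p=\partial\Phi/\partial p$. If $s^x\geq0$ and $s^p\leq0$ on $[\underline x_0,\overline x_0]\times P$, then the smallest interval containing the reachable set is
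\begin{equation}
\label{eq two}
[\Phi(T;\underline x_0,\overline p),\ \Phi(T;\overline x_0,\underline p)].
\end{equation}
This is the two-successor case of~\cite[Lemma~3]{meyer}.

To describe interval propagation, we store each interval as its upper endpoint and the negative of its lower endpoint. An operation is then monotone for inclusion exactly when it is nondecreasing in the stored numbers.

\begin{defi}
\label{def program}
An \emph{interval program} of size $S$ and fan-in $k$ is a list of functions $b_1,\dots,b_S:\cP\to[-\infty,+\infty]$. Each entry is either an \emph{input}, equal to $\overline p_l$ or $-\underline p_l$ for some $l$, or an arbitrary nondecreasing function of at most $k$ earlier entries. The output is $b_S$. The program is \emph{sound} for $\phi:[0,1]^q\to\R$ if $b_S(P)\geq\sup_P\phi$ for all $P\in\cP$.
\end{defi}

Every entry is nondecreasing in $P$ for inclusion. An operation that is defined and nondecreasing only on a subset of its arguments is also allowed, since it extends by taking the supremum over smaller arguments.

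Definition~\ref{def program} covers interval arithmetic with outward rounding, intersections of enclosures, the exact range of any function of $k/2$ variables, and the refinement of intervals by a constraint on $k/2$ variables. Long sums and dense linear changes of coordinates are chains of such operations. The program may depend in any way on $f$ and $T$, its intermediate quantities need not have any meaning, and the cost of finding it is not counted. It is, however, the same for all boxes. The definition does not in general cover centered forms, zonotope or Taylor model methods, coordinates computed from the box, or optimization over many variables counted as one operation.

\begin{problem}
\label{pb main}
Let (\ref{eq system}) be a sparse bilinear system with bounded coefficients, $s^x\geq0$ and $s^p\leq0$, and let $\phi=\Phi_1(T;0,\cdot)$. Is there a sound interval program of bounded fan-in such that each $P\in\cP$ can be covered by boxes on which the output is $O(1+\max_P|\phi|)$, with the size of the program and the number of boxes polynomial in $n$, $q$ and $T$?
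\end{problem}

The accuracy requested here is much weaker than that of (\ref{eq two}). We will see that the answer is nevertheless negative.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A system with sign-stable sensitivity}
\label{sec system}
Throughout the paper, $r$ is an integer larger than a suitable absolute constant, and $m=r^5$.

\subsection{An uncertain matrix}
Consider the complete bipartite graph with sides $U$ and $V$, where $|U|=r+1$ and $|V|=r$, and let $W=U\cup V$. The construction encodes the fact that this graph has no perfect matching. A \emph{site} is a pair $(v,a)\in W\times\{1,\dots,m\}$. Take a Euclidean space with an orthonormal basis consisting of a vector $\be_0$ and one vector $\be_{v,a,v'}$ for each site $(v,a)$ and each neighbor $v'$ of $v$. Define the \emph{node vectors} and \emph{link vectors}
\begin{align*}
c_{v,a}&=\be_0-\textstyle\sum_{v'}\be_{v,a,v'}, && v\in W,\\
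c_{u,a,v,b}&=\be_{u,a,v}-\be_{v,b,u}, && u\in U,\ v\in V,
\end{align*}
for $a,b\in\{1,\dots,m\}$. List them as $c_1,\dots,c_q$. Then $q=\Theta(r^{12})$ and $2q+1\leq r^{13}$.

A \emph{selection} is a map $\sigma:W\to\{1,\dots,m\}$. For every selection,
\begin{equation}
\label{eq identity}
\be_0=\sum_{u\in U}c_{u,\sigma(u)}-\sum_{v\in V}c_{v,\sigma(v)}+\sum_{u\in U,\,v\in V}c_{u,\sigma(u),v,\sigma(v)}.
\end{equation}
Let $K_\sigma\subseteq\{1,\dots,q\}$ index the vectors on the right-hand side, and let $p^\sigma\in\{0,1\}^q$ be the indicator of $K_\sigma$. The \emph{test boxes} are $P_\sigma=[p^\sigma,\one]$.

A \emph{labeling} $y$ assigns to each site $(v,a)$ a neighbor $y(v,a)$ of $v$. The vector
$$
\theta^y=\be_0+\textstyle\sum_{(v,a)}\be_{v,a,y(v,a)}
$$
is orthogonal to all node vectors. It is orthogonal to $c_{u,a,v,b}$ exactly when
\begin{equation}
\label{eq link}
y(u,a)=v\iff y(v,b)=u.
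\end{equation}
Set $p^y_l=1$ if $c_l^\top\theta^y=0$, and $p^y_l=0$ otherwise. A parameter $p\in[0,1]^q$ is \emph{critical} if $p\leq p^y$ for some labeling $y$.

We now put these vectors in sparse form. For each nonzero entry $c_{l,i}$ of each $c_l$, introduce two variables $\theta_{l,i}$ and $\psi_{l,i}$. They form a vector $\xi\in\R^d$, where $q\leq d=\Theta(r^{12})$, ordered so that $\xi_1$ is one of the variables $\theta_{l,0}$. Let $D$ be the matrix whose rows are the following linear forms:
\begin{itemize}
\item for each $i$, the differences between consecutive variables in the list $(\theta_{l,i})_l$;
\item for each nonzero $c_{l,i}$, the form $\psi_{l,i}-\psi_{l,i^-}-c_{l,i}\theta_{l,i}$, where $i^-$ precedes $i$ in the support of $c_l$, and $\psi_{l,i^-}$ is omitted if $i$ comes first.
\end{itemize}
The matrix $D$ has at most $d$ rows. Each of its rows and columns has at most three nonzero entries, all equal to $\pm1$. Let $\xi_{j(l)}$ be the last of the variables $\psi_{l,i}$, and define
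\begin{equation}
\label{eq G}
G(p)=D^\top D+\sum_{l=1}^qp_l\,e_{j(l)}e_{j(l)}^\top.
\end{equation}
Only diagonal entries of $G(p)$ are uncertain, and $0\preceq G(p)\preceq10I$.

\begin{lemma}
\label{lemma matrix}
If $p\geq p^\sigma/2$ for some selection $\sigma$, then $G(p)\succeq e_1e_1^\top/(4d^3)$. If $p$ is critical, then $G(p)$ has a null vector $\xi$ with $\xi_1=1$ and $\|\xi\|_2^2\leq d$.
\end{lemma}
\begin{proof}
Let $p\geq p^\sigma/2$ and $\xi\in\R^d$, and set $\Delta=\|D\xi\|_1+\sum_{l\in K_\sigma}|\xi_{j(l)}|$. This sum has at most $2d$ terms, so $\Delta^2\leq4d\,\xi^\top G(p)\xi$. For each $i$, let $\theta_i$ be one of the variables $\theta_{l,i}$, with $\theta_0=\xi_1$. The forms of the first kind give $|\theta_{l,i}-\theta_i|\leq\Delta$. Summing those of the second kind gives $|\sum_ic_{l,i}\theta_{l,i}|\leq\Delta$ for $l\in K_\sigma$. Hence $|c_l^\top\theta|\leq2\|c_l\|_1\Delta$ for $l\in K_\sigma$. Since $2\sum_l\|c_l\|_1=d$, identity (\ref{eq identity}) yields $|\xi_1|\leq d\Delta$, which proves the first claim.

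If $p\leq p^y$, take $\theta_{l,i}=\theta^y_i$ and let $\psi_{l,i}$ be the partial sums of $c_l^\top\theta^y$. All these numbers lie in $\{-1,0,1\}$. Moreover $D\xi=0$ and $p_l\xi_{j(l)}=p_lc_l^\top\theta^y=0$ for every $l$.
\end{proof}

The two cases correspond to the positive and negative witnesses of a span program, in the terminology of~\cite{reichardt}.

\subsection{Dynamics and sensitivity}
Fix an overestimation factor $\Lambda\geq2$, and set
$$
n=2d+1,\qquad\eps=\frac1{\Lambda n^4},\qquad T=\eps^{-3}.
$$
With $M(p)=\eps I+G(p)$, consider
\begin{equation}
\label{eq hard}
\begin{aligned}
\dot\xi&=e_1-M(p)\xi,\\
\dot\zeta_i&=\zeta_{i-1}-\zeta_i-\dot\xi_i-p_i,\qquad i=1,\dots,d,\\
\dot\chi&=\zeta_d,
\end{aligned}
\end{equation}
where $\zeta_0=0$, and $p_i=0$ for $i>q$. We use the state coordinates
\begin{equation}
\label{eq coordinates}
x=(\xi,\zeta,0)+\chi\alpha\in\R^n,
\end{equation}
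where $\alpha_1=\eps^5$ and $\alpha_2=\dots=\alpha_n=(1-\alpha_1)/(n-1)$. The first line of (\ref{eq hard}) is what makes interval propagation difficult. The other lines add a dominant positive mode that fixes the signs of the sensitivities, in the spirit of Smale's construction~\cite{smale}.

\begin{theorem}
\label{th system}
In the coordinates (\ref{eq coordinates}), the vector field of (\ref{eq hard}) is affine in $x$ and affine in $p$. Its coefficients are bounded by an absolute constant, and each component involves at most $13$ variables. For all $x_0\in[-1,1]^n$ and $p\in[0,1]^q$:
\begin{enumerate}
\item $s^x>0$ and $s^p<0$ at time $T$;
\item $|\Phi_1(T;x_0,p)-e_1^\top M(p)^{-1}e_1|\leq1$;
\item $\Phi_1(T;x_0,p)\in[-1,n^3]$ if $p\geq p^\sigma/2$ for some $\sigma$;
\item $\Phi_1(T;x_0,p)\geq\Lambda n^3$ if $p$ is critical.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\nu=(\xi,\zeta,0)$. Then $\nu_i=x_i-(\alpha_i/\alpha_n)x_n$ with $\alpha_i/\alpha_n\leq1$, and $\dot x=\dot\nu+\zeta_d\alpha$. Each row of $M(p)$ has at most seven nonzero entries and contains at most one parameter. The claims on the vector field follow.

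Since $\one^\top\alpha=1$, summing (\ref{eq hard}) gives $\one^\top\dot x=-\one^\top p$. Therefore
\begin{equation}
\label{eq solution}
x(T)=(I-\alpha\one^\top)\nu(T)+\alpha(\one^\top x_0-T\one^\top p).
\end{equation}
The equilibrium of the $(\xi,\zeta)$ subsystem is $\xi^*=M^{-1}e_1$ and $\zeta_i^*=-(p_1+\dots+p_i)$. Let $\nu^*=(\xi^*,\zeta^*,0)$ and $\partial_l=\partial/\partial p_l$. From $\partial_l\xi^*=-M^{-1}e_{j(l)}e_{j(l)}^\top M^{-1}e_1$ and the symmetry of $M$, we get
\begin{equation}
\label{eq steady}
\|\nu^*\|_\infty\leq\eps^{-1},\quad\|\partial_l\nu^*\|_\infty\leq\eps^{-2},\quad\partial_l\nu_1^*\leq0.
\end{equation}

The state matrix of this subsystem is block triangular, with diagonal blocks $-M$ and $J-I$, where $J$ is the nilpotent shift. Its off-diagonal block is $M$. We have $\|e^{-Mt}\|_2\leq e^{-\eps t}$ and, using $(1-1/d)^{-j}\leq3$ for $j<d$,
$$
\|e^{(J-I)t}\|_2\leq e^{-t}\sum_{j<d}\frac{t^j}{j!}\leq3e^{-t/d}\leq3e^{-\eps t}.
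$$
By variation of constants, the transition matrix and its derivatives in $p$ have norm $O((1+t)^3e^{-\eps t})$. Thus $\nu(T)-\nu^*$ and its first derivatives in $(x_0,p)$ are bounded by $\eps^{-O(1)}e^{-1/\eps^2}$. For large $r$, replacing $\nu(T)$ by $\nu^*$ in (\ref{eq solution}) changes each entry of $x(T)$, $s^x$ and $s^p$ by at most $\eps^6$.

It follows that $s^x_{ij}\geq\alpha_i-\eps^6>0$. Since $|\one^\top\partial_l\nu^*|\leq n\eps^{-2}\leq T/2$, we also have
$$
s^p_{il}\leq\partial_l\nu_i^*-\alpha_iT/2+\eps^6.
$$
For $i=1$ this is at most $-\eps^2/2+\eps^6<0$. For $i\geq2$ it is at most $\eps^{-2}-\eps^{-3}/(2n)+\eps^6<0$. This proves 1).

Next, $|x_1(T)-\xi_1^*|\leq\eps^5n(\eps^{-1}+1+\eps^{-3})+\eps^6\leq1$, which is 2). By Lemma~\ref{lemma matrix}, $0\leq\xi_1^*\leq4d^3\leq n^3-1$ in case 3), and $\xi_1^*\geq1/(\eps d)\geq2\Lambda n^3$ in case 4).
\end{proof}

The system thus satisfies the sign-stability assumption of~\cite{meyer}, and (\ref{eq two}) is tight on every box in $[-1,1]^n\times[0,1]^q$. Each of the two successors is obtained from one matrix exponential.

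%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reachability with interval programs}
\label{sec programs}
From now on, fix a fan-in $k$ with $2\leq k\leq r/2$ and set
$$
\mu=\frac r{50k}=\Theta(n^{1/12}/k).
$$
The lower bound uses only one property of the function to be enclosed.

\begin{assum}
\label{assum critical}
The function $\phi:[0,1]^q\to\R$ and the number $\beta$ satisfy $\phi(p)\geq\beta$ for all critical $p$.
\end{assum}

\begin{theorem}
\label{th programs}
Under Assumption~\ref{assum critical}, consider an interval program of fan-in $k$ and size at most $r^\mu$ that is sound for $\phi$. For all but a fraction $r^{-\mu}$ of the selections $\sigma$, every cover of $P_\sigma$ by at most $2^\mu$ boxes of $\cP$ contains a box on which the output is at least $\beta$.
\end{theorem}

The proof occupies Sections~\ref{sub spread} and~\ref{sub proof}. Combined with Theorem~\ref{th system}, this result gives a negative answer to Problem~\ref{pb main}.

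\begin{coro}
\label{coro gap}
For system (\ref{eq hard})--(\ref{eq coordinates}), the first component of the reachable set from $x_0=0$ lies in $[-1,n^3]$ for every test box. Consider any sound interval program for this component with fan-in $k$ and size at most $r^\mu$, applied to any cover by at most $2^\mu$ boxes. The resulting upper bound is at least $\Lambda n^3$ for all but a fraction $r^{-\mu}$ of the test boxes.
\end{coro}

\begin{remark}
The cover may depend on $\sigma$ in any way, so every adaptive splitting rule is included. One may also choose a different program for each cell from a fixed library of sound programs of total size at most $r^\mu/2$, since the minimum of their outputs is a sound program. Neither $n$ nor $\mu$ depends on $\Lambda$, and $T$ is polynomial in $n$ and $\Lambda$.
\end{remark}

\subsection{Spread families}
\label{sub spread}
The \emph{density} of a set of selections or labelings is its probability under the uniform distribution. A \emph{partial selection} $\pi$ is a map from a subset $\dom\pi$ of $W$ to $\{1,\dots,m\}$, and $|\pi|$ is the size of this subset. We write $y\circ\pi$ for the map $v\mapsto y(v,\pi(v))$.

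A nonempty set $\cF$ of selections is \emph{spread with core $\pi$} if all its members extend $\pi$ and, for each partial selection $\tau$ whose domain is disjoint from $\dom\pi$, at most a fraction $r^{-4|\tau|}$ of them extend $\tau$. The next two lemmas are versions of tools used in~\cite{ggks,lovett}.

\begin{lemma}
\label{lemma core}
A set of selections of density greater than $r^{-w}$ contains a spread family whose core has size at most $w$.
\end{lemma}
\begin{proof}
Let $\cF_\pi$ consist of the members extending $\pi$. Choose $\pi$ to maximize $r^{4|\pi|}$ times the density of $\cF_\pi$. By maximality, $\cF_\pi$ is spread with core $\pi$. The maximum exceeds $r^{-w}$, as the empty partial selection shows. It is at most $r^{4|\pi|}m^{-|\pi|}=r^{-|\pi|}$.
\end{proof}

An \emph{assignment} on $I\subseteq W$ is a map $\gamma$ sending each $v\in I$ to a neighbor of $v$. Set $\delta=e^{-r^2/5}$.

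\begin{lemma}
\label{lemma hit}
Let $\cF$ be spread with core $\pi$. For each $\sigma\in\cF$, let $\gamma_\sigma$ be an assignment on a set $I_\sigma\subseteq W\setminus\dom\pi$ with $|I_\sigma|\leq r$. Then every set of labelings of density greater than $\delta$ contains some $y$ such that $y\circ\sigma=\gamma_\sigma$ on $I_\sigma$ for some $\sigma\in\cF$.
\end{lemma}
\begin{proof}
We may assume that no $I_\sigma$ is empty. Draw $y$ uniformly, and independently give each site one of $\kappa=\lfloor r^2/2\rfloor$ colors uniformly. For a color $g$, let $E_{\sigma,g}$ be the event that each site $(v,\sigma(v))$ with $v\in I_\sigma$ has color $g$ and label $\gamma_\sigma(v)$. The random variable
$$
X_g=\frac1{|\cF|}\sum_{\sigma\in\cF}\frac{\one_{E_{\sigma,g}}}{\Pr(E_{\sigma,g})}
$$
has mean $1$. If $\sigma$ and $\sigma'$ agree at exactly $t$ vertices of $I_\sigma$, then
$$
\Pr(E_{\sigma,g}\cap E_{\sigma',g})\leq(\kappa(r+1))^t\Pr(E_{\sigma,g})\Pr(E_{\sigma',g}).
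$$
Averaging over $\sigma'$ and using that $\cF$ is spread gives
\begin{align*}
\mathbb{E}X_g^2&\leq\max_\sigma\sum_{I\subseteq I_\sigma}\big(\kappa(r+1)r^{-4}\big)^{|I|}\\
&\leq\big(1+\kappa(r+1)r^{-4}\big)^r\leq2.
\end{align*}
By the Cauchy--Schwarz inequality, $\Pr(X_g>0)\geq1/2$.

We can therefore fix a coloring for which the conditional probabilities of the events $\{X_g>0\}$ sum to at least $\kappa/2$. Given the coloring, these events depend on the labels of disjoint sets of sites, so they are independent. The labelings for which none of them occurs have density at most $e^{-\kappa/2}\leq\delta$.
\end{proof}

\subsection{Proof of the lower bound}
\label{sub proof}
An assignment $\gamma$ on $I$ is \emph{consistent} if some matching of the bipartite graph pairs each $v\in I$ with $\gamma(v)$. Restrictions of consistent assignments are consistent. A consistent assignment extends consistently to any larger set of at most $r$ vertices. Indeed, when vertices are added one at a time, at most $r-1$ edges are in use before each addition, so an unmatched vertex has an unmatched neighbor. Finally, if $u\in U$ and $v\in V$ lie in the domain of a consistent $\gamma$, then (\ref{eq link}) holds whenever $y(u,a)=\gamma(u)$ and $y(v,b)=\gamma(v)$.

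A \emph{pinning} $\rho$ prescribes values $\rho_l\in\{0,1\}$ for at most $\mu$ indices $l$. For $p\in\{0,1\}^q$, let $Q_\rho(p)$ be the box whose $l$-th side is $\{\rho_l\}$ if $l$ is pinned and $[p_l,1]$ otherwise. Set $w=\lfloor r/(k+1)\rfloor$. Then $w\geq r/(3k)\geq16\mu$, and each of $(k+1)w$, $w+2$ and $w+2\mu$ is at most $r$.

\begin{lemma}
\label{lemma pinned}
Consider a program of size $S$ as in Theorem~\ref{th programs}, and a pinning $\rho$. The set $\Sigma_0$ of selections with $b_S(Q_\rho(p^\sigma))<\beta$ has density at most $Sr^{-w}$.
\end{lemma}
\begin{proof}
Write $A_j(\sigma)=b_j(Q_\rho(p^\sigma))$ and $B_j(y)=b_j(Q_\rho(p^y))$. Let $Y_0$ be the set of labelings with $p^y_l=1$ for all pinned $l$. For $y\in Y_0$, the lower vertex of $Q_\rho(p^y)$ is critical, so $B_S(y)\geq\beta$ by soundness.

Say that entry $j$ \emph{separates} $(\sigma,y)$ if $A_j(\sigma)<B_j(y)$. If an entry that is not an input separates a pair, then so does one of its arguments, by monotonicity. If an input separates $(\sigma,y)$, then it is $-\underline p_l$ for some $l$ with $p^\sigma_l=1$ and $p^y_l=0$. In that case $c_l$ is a link vector $c_{u,\sigma(u),v,\sigma(v)}$ for which (\ref{eq link}) fails.

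\emph{Step 1: removing selections.}
We define $\Sigma_j\subseteq\Sigma_{j-1}$ for $j=1,\dots,S$. Call $\pi$ a \emph{$j$-core} if $|\pi|\leq w$ and $\Sigma_{j-1}$ contains a spread family with core $\pi$. Among these families, let $\cF_j(\pi)$ minimize the maximum of $A_j$, and let $\lambda_j(\pi)$ be this minimum. Keep $\sigma\in\Sigma_{j-1}$ in $\Sigma_j$ if it extends a $j$-core $\pi$ with $\lambda_j(\pi)\leq A_j(\sigma)$, and call one such core $\pi_j(\sigma)$.

The set $\Sigma_{j-1}\setminus\Sigma_j$ contains no spread family with a core of size at most $w$, because the member of such a family with the largest $A_j$ would have been kept. By Lemma~\ref{lemma core}, this set has density at most $r^{-w}$. It thus suffices to prove that $\Sigma_S$ is empty.

\emph{Step 2: removing labelings.}
For each $j$-core $\pi$ and each assignment $\gamma$ on $\dom\pi$, let
$$
C_j(\pi,\gamma)=\{y\in Y_{j-1}~|~y\circ\pi=\gamma,\ B_j(y)>\lambda_j(\pi)\}.
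$$
Call this set \emph{heavy} if its density exceeds $\delta$. Obtain $Y_j$ from $Y_{j-1}$ by removing all those sets that are not heavy. There are at most $(1+m(r+1))^{2r+1}$ pairs $(\pi,\gamma)$, and $S\leq r^r$. Hence the density of $Y_0\setminus Y_S$ is at most
\begin{equation}
\label{eq removed}
e^{O(r\ln r)}\delta<(r+1)^{-r}.
\end{equation}

\emph{Step 3: no heavy set has a consistent assignment.}
Suppose otherwise, and take a heavy $C_j(\pi,\gamma)$ with $\gamma$ consistent and $j$ minimal. Entry $j$ separates every pair in $\cF_j(\pi)\times C_j(\pi,\gamma)$.

For $\sigma\in\cF_j(\pi)$, define $I_\sigma$ as follows. If entry $j$ is an input, it corresponds to a link vector between two vertices $u$ and $v$, and we set $I_\sigma=\{u,v\}\setminus\dom\pi$. Otherwise we set
$$
I_\sigma=\Big(\bigcup_i\dom\pi_i(\sigma)\Big)\setminus\dom\pi,
$$
where $i$ ranges over the arguments of entry $j$. These cores exist because $\sigma\in\Sigma_{j-1}$. In both cases $\dom\pi\cup I_\sigma$ has at most $r$ vertices, so $\gamma$ has a consistent extension $\gamma_\sigma$ to it. Lemma~\ref{lemma hit} provides $\sigma\in\cF_j(\pi)$ and $y\in C_j(\pi,\gamma)$ with $y\circ\sigma=\gamma_\sigma$ on $I_\sigma$, and hence on $\dom\pi\cup I_\sigma$.

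If entry $j$ is an input, consistency gives (\ref{eq link}) for its link vector, which contradicts separation. Otherwise some argument $i<j$ separates $(\sigma,y)$. With $\pi'=\pi_i(\sigma)$, we get
$$
B_i(y)>A_i(\sigma)\geq\lambda_i(\pi'),
$$
so $y\in C_i(\pi',y\circ\pi')$. This set is heavy, since $y\in Y_{j-1}\subseteq Y_i$. Its assignment is a restriction of $\gamma_\sigma$ and is thus consistent. This contradicts the minimality of $j$.

\emph{Step 4: the output.}
Suppose that $\sigma\in\Sigma_S$, and let $\pi=\pi_S(\sigma)$. Consider the sites $(v,\pi(v))$ together with the sites of the pinned link vectors. There are at most $w+2\mu\leq r$ of them, so there is a consistent assignment $\gamma$ on their vertices. The labelings with $y(v,a)=\gamma(v)$ at all these sites belong to $Y_0$ and have density at least $(r+1)^{-r}$. By (\ref{eq removed}), one such $y$ lies in $Y_S$. Since
$$
B_S(y)\geq\beta>A_S(\sigma)\geq\lambda_S(\pi),
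$$
it belongs to $C_S(\pi,y\circ\pi)$, which is therefore heavy. As $y\circ\pi$ is consistent, this contradicts Step~3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th programs}]
There are at most $(2q+1)^\mu\leq r^{13\mu}$ pinnings. By Lemma~\ref{lemma pinned}, outside a set of selections of density at most $r^{13\mu+\mu-16\mu}\leq r^{-\mu}$, we have $b_S(Q_\rho(p^\sigma))\geq\beta$ for every pinning $\rho$.

Fix such a $\sigma$ and a cover of $P_\sigma$ by at most $2^\mu$ boxes. One of them, say $Q$, contains at least a fraction $2^{-\mu}$ of the vertices of $P_\sigma$. The vertices in $Q$ form a product set, so they take both values $0$ and $1$ in all but at most $\mu$ of the coordinates outside $K_\sigma$. Hence $Q\supseteq Q_\rho(p^\sigma)$ for some pinning $\rho$, and $b_S(Q)\geq\beta$ by monotonicity.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reachability with continuous-time embeddings}
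\label{sec embeddings}
Continuous-time mixed-monotonicity obtains bounds from an auxiliary differential equation, which is not a finite program. After rescaling the sampling period to $1$, we write this \emph{embedding} as
\begin{equation}
\label{eq embedding}
\dot z=F(t,z,P)+\eta\one,\qquad z(0)=z^0(P)\in\R^N,
\end{equation}
where $F$ is locally Lipschitz in $(t,z)$ and $\eta\geq0$ represents outward rounding. Typically $z$ lists the upper bounds and negated lower bounds of the states and of any auxiliary variables, but this interpretation is not required.

Fix a range $R\geq1$ and let $Z=[-R-3,R+3]^N$. The \emph{returned bound} $u_\eta(P)$ is $z_1(1)$ if the solution exists and satisfies $z\leq R\one$ on $[0,1]$. Otherwise the embedding overflows and $u_\eta(P)=+\infty$. One number $L\geq\max(N,R)$ will bound the size, range and stiffness of the embedding. All norms in this section are infinity norms.

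\begin{assum}
\label{assum sound}
The components of $z^0$ are entries of an interval program of fan-in $k$ and size at most $L$. For $\eta=0$ and every $P\in\cP$, the solution satisfies $z\geq-R\one$ as long as it exists, and $z_1(1)\geq\sup_P\phi$ if it exists on $[0,1]$.
\end{assum}

The condition $z\geq-R\one$ is automatic when each $z_i$ is a valid upper bound on a quantity of magnitude at most $R$. We consider two classes of vector fields.

\begin{assum}
\label{assum lipschitz}
On $[0,1]\times Z$, the field $F$ is bounded by $L$ and is $L$-Lipschitz in $(t,z)$. For each $i$ and each fixed $(t,z_i)$, the value $F_i$ is computed from the other states and from $(\overline p,-\underline p)$ by at most $L$ nondecreasing operations of fan-in $k$.
\end{assum}

Subject to these regularity bounds, Assumption~\ref{assum lipschitz} covers decomposition functions given by interval arithmetic. It also covers tight decomposition functions~\cite{tight} of any reformulation whose equations each involve at most $k/2$ variables.

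\begin{assum}
\label{assum analytic}
Each $F_i$ is a sum of at most $L$ terms. Each term depends on $t$, on $z_i$ and on at most $k-1$ other entries of $(z,\overline p,-\underline p)$, and it is nondecreasing in these other entries for $z\in Z$. For each $P$, it extends holomorphically, with modulus at most $L$, to the complex points within distance $1$ of $[0,1]\times Z$.
\end{assum}

\begin{theorem}
\label{th embeddings}
Let Assumptions~\ref{assum critical} and~\ref{assum sound} hold with $L\leq r^{\mu/21}$. Suppose either that Assumption~\ref{assum lipschitz} holds and $\eta=1/L$, or that Assumption~\ref{assum analytic} holds and $\eta=0$. Then, for all but a fraction $r^{-\mu}$ of the selections $\sigma$, every cover of $P_\sigma$ by at most $2^\mu$ boxes of $\cP$ contains a box $Q$ with $u_\eta(Q)\geq\beta-1$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lemma lipschitz} and~\ref{lemma analytic} below give a sound interval program of fan-in $k$ and size $O(L^{20})$ whose output is at most $u_\eta+1$. Since $\mu\geq1/25$, this size is at most $r^\mu$ for large $r$, and Theorem~\ref{th programs} applies.
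\end{proof}

The assumptions remain true when $L$ is increased, so the rounding may be taken as small as $r^{-\mu/21}$. In the analytic case, the theorem also shows that the monotone sampled map of Section~\ref{sec system} has no small continuous-time monotone realization of this form.

\begin{coro}
\label{coro realization}
Let $\Lambda\geq4$ and $\eta=0$. Suppose that (\ref{eq embedding}) has a constant initial state, satisfies Assumption~\ref{assum analytic}, remains in $[-R,R]^N$, and obeys $|z_1(1)-\Phi_1(T;0,\underline p)|\leq n^3$ for all $P\in\cP$. Then $L>r^{\mu/21}$.
\end{coro}
\begin{proof}
Since $s^p<0$, Assumptions~\ref{assum critical} and~\ref{assum sound} hold with $\phi=\Phi_1(T;0,\cdot)-n^3$ and $\beta=3n^3$. But $u_0(P_\sigma)\leq2n^3<\beta-1$ for every $\sigma$.
\end{proof}

\subsection{Lipschitz embeddings}

\begin{lemma}
\label{lemma lipschitz}
Under Assumptions~\ref{assum sound} and~\ref{assum lipschitz}, with $\eta=1/L$, there is an interval program of fan-in $k$ and size $O(L^{10})$ that is sound for $\phi$ and whose output is at most $u_\eta$.
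\end{lemma}
\begin{proof}
Let $h=1/\lceil4L^3\rceil$ and $t_j=jh$. The Euler map $E_j(z)=z+hF(t_j,z,P)$ is nondecreasing on $Z$. As $F_i$ need not be monotone in $z_i$, we tabulate this argument. Let $\Gamma$ be the set of multiples of $h\eta/8$ in $[-R-3,R+3]$, and let $z[i{:}g]$ denote $z$ with its $i$-th entry replaced by $g$. Starting from $\tilde z^0=z^0(P)$, define
$$
\tilde z_i^{j+1}=\frac{h\eta}2+\max_{g\in\Gamma,\ g\leq\tilde z_i^j}\big(g+hF_i(t_j,\tilde z^j[i{:}g],P)\big).
$$
The constraint $g\leq\tilde z_i^j$ is imposed by a nondecreasing operation that replaces a candidate by $-\infty$ when $\tilde z_i^j<g$. The program returns $+\infty$ if some $\tilde z_i^j$ exceeds $R+1$, and the last value of $\tilde z_1$ otherwise. It has $O(L^3)$ steps, $N\leq L$ components, $O(L^5)$ grid values and $O(L)$ operations for each, so its size is $O(L^{10})$.

If $\tilde z^j\in[-R,R+1]^N$, rounding its $i$-th entry down to $\Gamma$ lowers the $i$-th entry of $E_j$ by at most $h\eta/4$. Hence
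\begin{equation}
\label{eq sandwich}
E_j(\tilde z^j)+\tfrac14h\eta\one\leq\tilde z^{j+1}\leq E_j(\tilde z^j)+\tfrac12h\eta\one.
\end{equation}
Let $z$ and $z^\eta$ be the solutions without and with rounding. A solution that starts a step in $[-R,R+1]^N$ stays in $Z$ during that step, and its local Euler error is at most $L^2h^2\leq h\eta/4$.

By induction and the left inequality in (\ref{eq sandwich}), we have $-R\one\leq z(t_j)\leq\tilde z^j$ until some computed value exceeds $R+1$. The program is therefore sound. If $u_\eta(P)$ is finite, the right inequality gives $\tilde z^j\leq z^\eta(t_j)\leq R\one$ for all $j$, so the output is at most $u_\eta(P)$.
\end{proof}

\subsection{Analytic embeddings}
Without rounding, local errors may be amplified by $e^{L^2}$, and the Euler method would need exponentially many steps. We use a multistep formula of high order that is a convex combination of Euler steps. Formulas of this kind are known as strong stability preserving methods~\cite{lenferink,nemeth}. We need all constants to be polynomial in the order, as well as a monotone starting procedure, so we give a direct construction. It rests on a crude form of a result on equidistant quadrature~\cite{wilson}.

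\begin{lemma}
\label{lemma quadrature}
For an integer $\ell\geq1$ and $s=8\ell^4$, there are $\omega_1,\dots,\omega_s\geq0$ such that $\sum_j\omega_jg(j/s)=\int_0^1g$ for all polynomials $g$ of degree at most $\ell$.
\end{lemma}
\begin{proof}
By Farkas' lemma, it suffices to show that $\int_0^1g\geq0$ whenever $g(j/s)\geq0$ for all $j$. Normalize so that $\max_{[0,1]}|g|=1$. Markov's inequality gives $|g'|\leq2\ell^2$, and hence $g\geq-2\ell^2/s=-1/(4\ell^2)$ on $[0,1]$. Thus $g$ attains the value $1$. By the bound on $g'$, its positive part has integral at least $1/(4\ell^2)$, while its negative part has integral at most $1/(4\ell^2)$.
\end{proof}

\begin{lemma}
\label{lemma analytic}
Under Assumptions~\ref{assum sound} and~\ref{assum analytic}, there is an interval program of fan-in $k$ and size $O(L^{20})$ that is sound for $\phi$ and whose output is at most $u_0+1$.
\end{lemma}
\begin{proof}
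\emph{Step 1: the formula.}
Let $g$ be a polynomial of degree at most $\ell$. Applying Lemma~\ref{lemma quadrature} to the derivative of $\tau\mapsto-(1-\tau)g(t-\tau sh)$ gives
\begin{equation}
\label{eq exact}
g(t)=\sum_{j=1}^s\omega_j\big(g(t-jh)+(s-j)h\,\dot g(t-jh)\big).
\end{equation}
Let $\Pi$ be the projection on $Z$. For a step $h$ with $\vartheta=shL^2\leq1/4$, we compute
\begin{multline}
\label{eq multistep}
\tilde z(t)=\Pi\sum_{j=1}^s\omega_j\big(\tilde z(t-jh)\\
+(s-j)hF(t-jh,\tilde z(t-jh),P)\big).
\end{multline}
By Cauchy's estimate, each term of $F_i$ is $L$-Lipschitz in $z$ on $Z$, so $F$ is $L^2$-Lipschitz. If $F_i$ has terms $F_{i1},\dots,F_{in_i}$, with $1\leq n_i\leq L$, then
$$
z_i+\tau F_i=\sum_{l=1}^{n_i}\Big(\frac{z_i}{n_i}+\tau F_{il}\Big).
$$
For $0\leq\tau\leq L^{-2}$, each summand is a nondecreasing function of at most $k$ arguments. Thus (\ref{eq multistep}) takes $O(sL^2)$ operations of an interval program.

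\emph{Step 2: local error.}
Suppose that the exact solution $z$ stays in $Z$ up to time $t$. By Cauchy's existence theorem, it extends holomorphically to the disc of radius $L^{-2}$ around $t$, where it stays within distance $1$ of $z(t)$. Its Taylor coefficient of order $i\geq1$ therefore has norm at most $L^{2i}$. Since (\ref{eq exact}) is exact up to degree $\ell$ and $\sum_j\omega_j=1$, substituting $z$ for $g$ leaves a residual of norm at most
$$
\sum_{i>\ell}(i+1)\vartheta^i\leq\sum_{i>\ell}2^{-i}=2^{-\ell}.
$$

\emph{Step 3: stability.}
Let $\mathcal E(t)=e^{-4L^2t}\|\tilde z(t)-z(t)\|$. The projection does not increase the error, so
$$
\mathcal E(t)\leq2^{-\ell}+\sum_{j=1}^s\omega_j\big(1+\vartheta(1-\tfrac js)\big)e^{-4\vartheta j/s}\mathcal E(t-jh).
$$
For $\tau\in[0,1]$ we have $e^{-4\vartheta\tau}\leq1-2\vartheta\tau$, and hence
$$
(1+\vartheta(1-\tau))e^{-4\vartheta\tau}\leq1+\vartheta(1-3\tau).
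$$
The quadrature is exact for the right-hand side, whose integral is $1-\vartheta/2$. Each step thus increases the running maximum of $\mathcal E$ by at most $2^{-\ell}$.

\emph{Step 4: starting values.}
Let $H=1/\lceil4L^2\rceil$. Start with $h=2^{-\ell}H/s$ and set $\tilde z(jh)=\Pi z^0(P)$ for $0\leq j\leq s$. While $z$ stays in $Z$, these values have error at most $2^{-\ell}$. Given values at $0,h,\dots,sh$, take $s$ steps of (\ref{eq multistep}), keep the values at even multiples of $h$, and double $h$. After $\ell$ doublings we have $sh=H$, and we continue with this step up to time $1$.

Take $\ell=\lceil CL^2\rceil$ with $C$ a large absolute constant. The number of steps is at most $s(\ell+1/H)\leq16\ell^5$. As long as $z$ stays in $Z$, every computed value has error at most
$$
e^{4L^2}(1+16\ell^5)2^{-\ell}\leq1/2.
$$
The total size is $O(\ell^9L^2)=O(L^{20})$.

\emph{Step 5: the output.}
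Return $+\infty$ if a component of some $\tilde z(t)$ exceeds $R+1$, and $\tilde z_1(1)+1/2$ otherwise. If $z$ stays in $Z$, the output is at least $z_1(1)\geq\sup_P\phi$. If not, some component of $z$ exceeds $R+3$, by Assumption~\ref{assum sound}. Within $Z$, the solution moves by at most $1/4$ between consecutive computed times. So some computed value is at least $R+2$, and the output is $+\infty$. The program is thus sound. Finally, if $u_0(P)$ is finite, no computed value exceeds $R+1/2$, and the output is at most $u_0(P)+1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec examples}

\subsection{Kalman filter with uncertain sensors}
Consider the estimation of a constant vector in $\R^d$. The rows of $D$ are sensors with unit noise intensity, and an additional sensor with uncertain precision $p_l$ measures coordinate $j(l)$. The error covariance of the Kalman--Bucy filter solves
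$$
\dot X=-XG(p)X,\qquad X(0)=I,
$$
so $X(t)=(I+tG(p))^{-1}$. For every vector $v$,
$$
\frac{\partial}{\partial p_l}v^\top X(t)v=-t\big(v^\top X(t)e_{j(l)}\big)^2\leq0.
$$
In the linear coordinates $(e_i+e_j)^\top X(e_i+e_j)$, $i\leq j$, we thus have $s^p\leq0$ at every sampling time, and two successors give the tight interval.

By Lemma~\ref{lemma matrix}, $X_{11}(t)\leq4d^3/t$ on every test box, whereas $X_{11}(t)\geq1/d$ for critical parameters. Theorem~\ref{th programs} applies with $\beta=1/d$ for each $t>0$. The variance tends to zero uniformly on the test boxes. Yet, however large $t$ is, no program and cover within the limits of that theorem certify a value below $1/d$ on more than a fraction $r^{-\mu}$ of them.

This example also shows why the fan-in is restricted. For $p\in P_\sigma$ and every symmetric $X$, Lemma~\ref{lemma matrix} gives $\dot X_{11}\leq-X_{11}^2/(4d^3)$. A decomposition function that solves a quadratic program in the whole first column of $X$ therefore detects the decay.

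\subsection{Limits of the lower bounds}
We return to system (\ref{eq hard})--(\ref{eq coordinates}). By Theorem~\ref{th system}, $\Phi_1(T;0,p)\leq\bar\beta=1+1/\eps$ for all $p$. Consider the program that returns $n^3$ if $\underline p\geq p^\sigma/2$ for some $\sigma$, and $\bar\beta$ otherwise. It is sound, has fan-in $2$ and size $r^{O(r)}$, and returns $n^3$ on every test box. For bounded fan-in, the size bound in Corollary~\ref{coro gap} is thus optimal up to the constant in the exponent.

Next, we show that the rounding cannot be omitted from the Lipschitz case of Theorem~\ref{th embeddings}. We use exponentially short time slots, as in~\cite{kawamura}. Divide $[0,1/2]$ into equal slots, one for each selection. In the slot of $\sigma$, let
$$
g(t,P)=\tau(t)\max\Big(0,\ 2\min_{l\in K_\sigma}\underline p_l-1\Big),
$$
where $\tau(t)$ is the distance from $t$ to the endpoints of the slot. Set $g=0$ for $t\geq1/2$. Consider the scalar embedding
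$$
\dot z=-\lambda\min\big(\bar\beta-z+g(t,P),\ z-n^3\big),\qquad z(0)=\bar\beta,
$$
where $\lambda=C(r\ln r+\ln\Lambda)$ and $C$ is a large absolute constant.

The solution is nonincreasing and stays in $[n^3,\bar\beta]$. It leaves $\bar\beta$ only if $\underline p\geq p^\sigma/2$ for some $\sigma$. Hence Assumptions~\ref{assum sound} and~\ref{assum lipschitz} hold, with $R=\bar\beta$ and $L$ polynomial in $r$ and $\Lambda$. On $P_\sigma$, the slot of $\sigma$ gives $\bar\beta-z(1/2)\geq r^{-O(r)}$. This difference then grows at rate $\lambda$ until $z$ passes the midpoint of $[n^3,\bar\beta]$, after which $z-n^3$ decays at rate $\lambda$. Thus $u_0(P_\sigma)\leq n^3+1$ for every $\sigma$. For fixed $\Lambda$, Theorem~\ref{th embeddings} shows that an exponentially small outward rounding destroys this accuracy on most test boxes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
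\label{sec conclusion}
Sign-stability of the sensitivity provides information that fixed interval programs of bounded fan-in cannot always recover at polynomial cost. There are sparse bilinear systems for which two simulations give the tight interval, while any such program needs $\exp(\Omega(n^{1/12}))$ operations or partition cells to reach a much weaker accuracy. A bound of the same order holds for the continuous-time embeddings of Section~\ref{sec embeddings}, with exact arithmetic in the analytic case and with outward rounding in the Lipschitz case.

These results are asymptotic, the test boxes are wide, and the exponent $1/12$ has not been optimized. They leave open whether a similar gap exists for methods that keep linear relations between many variables, such as zonotopes, or that compute new coordinates for each box.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
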